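\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{myclaim}{Claim}
\newcommand{\wt}{\mathrm{wt}}

\title{Fixed-parameter tractable cases\\ of the popular roommates problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the popular roommates problem, each vertex of a graph ranks its neighbors strictly, and we look for a matching that loses no majority vote against another matching. The problem is NP-complete. B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi and M\'alyusz solved it in $O(n^c(m+c^3))$ time on graphs with an odd number $n$ of vertices, $m$ edges and minimum degree at least $n-c$, and asked for a fixed-parameter algorithm.

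We solve the problem on these graphs in $O(3.04^c n^2)$ time, and we give a kernel of size polynomial in~$c$. The problem on these graphs is thus polynomial for $c=O(\log n)$. Under the Exponential Time Hypothesis, no $2^{o(c)}n^{O(1)}$ algorithm exists. For arbitrary graphs, we decide in $2^{O(k)}n^{O(1)}$ time whether there is a popular matching with at most $k$ dangerous vertices, which are the vertices at the far end of an alternating path from a blocking edge.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, in which every vertex has a strict ranking of its neighbors. A vertex compares two matchings by the partners they give it, and it regards being unmatched as the worst outcome. A matching $M$ is \emph{popular} if, for every matching $M'$, at least as many vertices prefer $M$ to $M'$ as prefer $M'$ to~$M$. Every stable matching is popular~\cite{Gar75,Chu00}, and a popular matching may exist when no stable one does.

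Deciding whether a popular matching exists is NP-complete~\cite{FKPZ19,GMSZ21}. On complete graphs the parity of $n$ matters: the problem is NP-complete for even $n$ and polynomial for odd~$n$~\cite{CK21}.

B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi and M\'alyusz~\cite{BCKM21} extended the odd case to nearly complete graphs. Their main theorem concerns an instance without a stable matching, a set $U\subseteq V$, and the set $Z$ of vertices that are neither in $U$ nor adjacent to it. In $O(n^{|Z|}(m+|Z|^3))$ time they find a popular matching whose set of uncovered vertices is $U$, if there is one. For odd $n$ and minimum degree at least $n-c$, this decides existence in $O(n^c(m+c^3))$ time. They ask whether this case is fixed-parameter tractable, and whether other classes of instances can be solved efficiently.

\subsection{Our contribution}

We answer both questions. Preferences are strict throughout.
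\begin{enumerate}
\item For every instance and every $U$, a popular matching that leaves exactly $U$ uncovered can be found, or shown not to exist, in $O(3.04^{|Z|}(n+m))$ time (Theorem~\ref{thm:main}).
\item For odd $n$ and minimum degree at least $n-c$, we decide existence and find a maximum size popular matching in $O(3.04^cn^2)$ time (Theorem~\ref{thm:degree}). This is linear in the input size for fixed $c$, and polynomial for $c=O(\log n)$. The existence problem on these graphs also has a kernel of size $c^{O(1)}$ (Theorem~\ref{thm:kernel}).
\item Under the Exponential Time Hypothesis (ETH), the same problem has no $2^{o(c)}n^{O(1)}$ algorithm. Nor is it polynomial for any efficiently computable $c(n)=\omega(\log n)$ (Theorem~\ref{thm:lower}).
\item In an arbitrary graph, a popular matching with at most $k$ \emph{dangerous} vertices can be found, or shown not to exist, in $2^{O(k)}n^{O(1)}$ time (Theorem~\ref{thm:k}). Dangerous vertices were introduced in~\cite{BCKM21} and always lie in~$Z$. Their number can be small even when $U=\emptyset$ and $Z=V$.
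\end{enumerate}

The factor $n^{|Z|}$ in~\cite{BCKM21} comes from trying all partners for the vertices of~$Z$. We guess only a subset of~$Z$. One stable matching computation then reveals the set of its partners, and two binary search trees settle the remaining choices. For the second and fourth results we also relate popular matchings to Tan's stable partitions. In particular, a popular matching can leave only fixed points of a stable partition uncovered.

\subsection{Literature review}

Huang and Kavitha~\cite{HK13} characterized popular matchings by forbidden alternating paths and cycles. B\'erczi-Kov\'acs and Kosztol\'anyi~\cite{BK23} turned this into a linear-time popularity test, and obtained a dual witness from the Gallai--Edmonds decomposition. The certificate in our Claim~\ref{cl:cert} is a combinatorial form of their witness.

Popular matchings can be found in polynomial time on graphs of bounded treewidth~\cite{FKPZ19}. For general graphs, Kavitha~\cite{Kav19} gave a $2^{O(n)}$ algorithm that guesses vertex subsets and enumerates stable matchings. Its base is $\gamma+2\sqrt\gamma$ if $\gamma^s$ bounds the number of stable matchings of an $s\times s$ marriage instance, see~\cite{Xu26}. The upper bounds on $\gamma$ have improved recently~\cite{KGW18,KWY26,Xu26}, but known constructions force $\gamma>2.2$, so this base stays above~$5$. Theorem~\ref{thm:main} needs no such counting bound, and it gives base $3.04$ for $Z=V$. Our interest, however, is in parameters much smaller than~$n$.

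Theorem~\ref{thm:k} does use enumeration in the manner of~\cite{Kav19}. It also adapts an idea from the bipartite setting, where the parity of a witness is constant on each component of the graph of popular edges~\cite{Kav18,FKPZ19}.

\section{Preliminaries}

We write $N(U)$ for the set of vertices with a neighbor in $U$, and $w\succ_v w'$ if $v$ prefers $w$ to~$w'$. The partner of $v$ in a matching $M$ is $M(v)$. If $v$ is uncovered, then $M(v)=v$, and every vertex ranks itself last. Subgraphs inherit the preferences of~$G$. We assume that each edge stores its rank at both ends.

A vertex $v$ \emph{envies} a neighbor $w$ if $w\succ_v M(v)$. An edge \emph{blocks} $M$ if its ends envy each other, and $M$ is \emph{stable} if no edge blocks it. The graph $G_M$ consists of $M$ and of all edges on which at least one end envies the other. Let $\Delta(M',M)$ be the number of vertices preferring $M'$ minus the number preferring~$M$.

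\begin{theorem}[\cite{Irv85,GI89,TS98}]\label{thm:stable}
The following hold in every instance.
\begin{enumerate}
\item[(i)] A stable matching can be found, or shown not to exist, in $O(n+m)$ time. All stable matchings cover the same vertices.
\item[(ii)] If $S,S'$ are stable and $(v,w)\in S\setminus S'$, then one of $v,w$ prefers $S$ and the other prefers~$S'$.
\item[(iii)] Giving each vertex the median of its partners in three stable matchings yields a stable matching.
\end{enumerate}
\end{theorem}

\paragraph{Certificates.}
A vertex $v$ is \emph{dangerous} for $M$ if $G_M$ contains an alternating path from an end of a blocking edge to $v$ whose first and last edges are in~$M$.

Let $D$ be any set of vertices covered by~$M$. Put $A=M(D)\setminus D$ and $C=V\setminus(D\cup A)$, and call the components of $G_M[D]$ \emph{cells}. We say that $D$ \emph{certifies} $M$ if the following conditions hold.
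\begin{enumerate}
\item[(C1)] No edge of $G_M$ joins $D$ and~$C$.
\item[(C2)] Every blocking edge has one end in $A$ and the other in $A\cup D$.
\item[(C3)] Every cell is of one of two kinds. An \emph{odd} cell is left by exactly one edge of $M$ and meets no blocking edge. An \emph{even} cell is left by no edge of $M$, and all blocking edges meeting it have the same end in~$A$.
\end{enumerate}
In this case $M$ matches $A$ bijectively to the odd cells. Moreover, by (C1), no vertex of $D$ has an uncovered neighbor.

Let $M$ be popular. Then all ends of blocking edges are covered. Such an end is a \emph{leaf} if it lies on only one blocking edge. Leaves with the same neighbor along their blocking edge form a \emph{group}, and every other end of a blocking edge is a group by itself. We build $G^*_M$ from $G_M$ by deleting the blocking edges, contracting the uncovered vertices (if any) to one vertex, and adding for each group a new vertex, its \emph{root}, adjacent to the members of the group.

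\begin{theorem}[{\cite[Theorem 4]{BK23}}]\label{thm:BK}
If $M$ is popular, then $M$ is a maximum matching of $G^*_M$.
\end{theorem}

\begin{myclaim}\label{cl:cert}
(a) A popular matching is certified by its set of dangerous vertices.

(b) If $D$ certifies $M$, then $M$ is popular and all its dangerous vertices lie in~$D$. Furthermore, $\Delta(M',M)<0$ for every matching $M'$ with an edge between $C$ and $D\cup A$.
\end{myclaim}

\begin{proof}
(a) Let $D$ be the set of dangerous vertices, and let $G^\circ$ be $G_M^*$ without the contracted vertex. Then $M$ is maximum in $G^\circ$ and misses exactly the roots. Let $D^\circ$ be the set of vertices reachable from a root by an even alternating path in~$G^\circ$. A path to a dangerous vertex can be shortened to the part after its last blocking edge, so $D^\circ$ consists of $D$ and the roots.

By the Gallai--Edmonds theorem~\cite{LP86}, the components of $G^\circ[D^\circ]$ are factor-critical, each has exactly one vertex not matched inside it, and all neighbors of $D^\circ$ outside $D^\circ$ are matched into~$D^\circ$. These neighbors therefore form the set~$A$.

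An end $v$ of a blocking edge is adjacent to its root, so $v\in D\cup A$. If $v\in D$, then $v$ and its root lie in one factor-critical component, and so the root has degree at least two. Hence $v$ belongs to a group of at least two leaves. Their common blocking neighbor is a group by itself, so it is not in $D$ and must be in~$A$. This proves (C2).

An edge from $D$ to an uncovered vertex would give an augmenting path in~$G_M^*$. Every other edge of $G_M$ at $D$ is blocking or lies in $G^\circ$, so it ends in $D\cup A$. This proves (C1). A component without a root is an odd cell. A component with a root falls into even cells when the root is removed, since all ends of blocking edges in it belong to one group. This proves (C3).

(b) Let $\wt(e)$ be $2$ if $e$ blocks $M$, $-2$ if $e\notin G_M$, and $0$ otherwise. Let $\alpha$ be $-1$ on $D$, $1$ on $A$, and $0$ on~$C$. For a cell $K$, let $K^+$ be $K$ together with the end in $A$ of its blocking edges, if it has any. Conditions (C1)--(C3) give, for every edge $e=(v,w)$,
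\[
\wt(e)\le \alpha_v+\alpha_w+2\,|\{K: v,w\in K^+\}| .
\]
This inequality is strict between $C$ and $D\cup A$, where its right side is odd. Since $\alpha\ge-1$, and $\alpha=0$ on the vertices missed by $M$, every matching $M'$ satisfies
\[
\Delta(M',M)=\sum_{e\in M'}\wt(e)-|V(M)\setminus V(M')|
\le \sum_{v\in V}\alpha_v+2\sum_K\lfloor |K^+|/2\rfloor .
\]
The right side equals $(|A|-|D|)+(|D|-|A|)=0$. This proves popularity and the statement on~$M'$.

Finally, follow a path to a dangerous vertex. It starts in $A$ or in an even cell. A matching edge taken from $A$ enters an odd cell and uses up the only matching edge leaving that cell. A non-matching edge taken from $D$ stays in its cell or goes to~$A$. A matching edge taken from $D$ therefore stays in its cell. By induction, every matching edge of the path ends in~$D$.
\end{proof}

\paragraph{Demands.}
A \emph{demand} on a matching $S$ is a condition $S(v)\succ_v w$ or $S(v)\succeq_v w$, where $(v,w)\in E$. A \emph{bundle} is a set of demands. Part~(a) of the next claim is the edge deletion technique used in~\cite{BCKM21}. Part~(b) is a standard consequence of closure under medians.

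\begin{myclaim}\label{cl:demand}
Let $H$ be a subgraph of $G$, and consider demands on its vertices.

(a) A stable matching of $H$ meeting a given bundle can be found, or shown not to exist, in $O(n+m)$ time.

(b) Suppose that some stable matching of $H$ meets $B_0$, but none meets $B_0\cup B_1\cup\dots\cup B_r$. Then there are $i,j\ge1$, possibly equal, such that none meets $B_0\cup B_i\cup B_j$.
\end{myclaim}

\begin{proof}
(a) Delete each edge whose use would violate a demand, and compute a stable matching of the remaining graph. Accept it if it covers every vertex that has a demand. An accepted matching meets the demands. It is stable in $H$, because one end of each deleted edge has a better partner. Conversely, a solution is stable in the remaining graph and covers the required vertices. So we accept whenever a solution exists, by Theorem~\ref{thm:stable}(i).

(b) Take a minimal subfamily of $B_1,\dots,B_r$ that cannot be met together with~$B_0$. If it has three or more members, omit three of them in turn to get three stable matchings. Each demand of $B_0$ and of the subfamily holds in at least two of these, and hence in their median. This contradicts Theorem~\ref{thm:stable}(iii).
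\end{proof}

We call $B_i,B_j$ a \emph{conflict}. It can be found by trying all pairs. Unless stated otherwise, $B_0=\emptyset$.

\medskip
\textbf{Structure of the paper.} Section~\ref{sec:alg} presents the main algorithm, Section~\ref{sec:proof} analyzes it, and Section~\ref{sec:ex} illustrates it. Section~\ref{sec:degree} treats high-degree graphs, and Section~\ref{sec:k} treats matchings with few dangerous vertices. Open questions follow in Section~\ref{sec:concl}.

\section{Our algorithm}\label{sec:alg}

We are given a set $Z\subseteq V$, and we search for popular matchings whose dangerous vertices lie in~$Z$. We try every $P\subseteq Z$ as the union of the odd cells, and process it in three steps.

\paragraph{First step: finding the partners.}
Let $H$ be the graph on $V$ formed by the edges with at least one end in~$P$. Compute a stable matching $S_0$ of $H$ that covers $P$, and put
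\[
A=S_0(P)\setminus P=\{a_1,\dots,a_t\},\qquad R=V\setminus(P\cup A).
\]
Let $B_0$ consist of the demands $T(y)\succ_y p$ for all adjacent $y\in R$ and $p\in P$. Compute a stable matching $T_0$ of $G[R]$ that meets~$B_0$. If $S_0$ or $T_0$ does not exist, discard~$P$. The bundle $B_0$ is used again only in the third step.

\paragraph{Second step: matching $P$.}
For adjacent $p,q\in P$, let $B(p,q)$ consist of the demands $S(p)\succ_p q$ and $S(q)\succ_q p$. A stable matching $S$ of $H$ \emph{respects} a partition $\Pi$ of $P$ if it meets $B(p,q)$ whenever $p,q$ are adjacent and lie in different parts. We call these the bundles of~$\Pi$. The partition is \emph{tight} if exactly $t$ of its parts have odd size. We write $\Pi+pq$ for the result of merging the parts of $p$ and~$q$.

Suppose that a tight $\Pi$ is respected by some stable matching. Claim~\ref{cl:join} will show that one such matching, $S_\Pi$, is best for all vertices of $A$ at once. Let $\Pi_0$ consist of the pairs that $S_0$ matches inside $P$, and of $t$ singletons. We call \textsc{Inner}$(\Pi_0,1)$.

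\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$\Pi$ is not tight}{\Return}
\uIf{no stable matching of $H$ respects $\Pi$}{
 find a conflict $B(p,q),B(p',q')$ among the bundles of $\Pi$\;
 call \textsc{Inner}$(\Pi+pq,i)$ and \textsc{Inner}$(\Pi+p'q',i)$\;}
\uElseIf{$i=t+1$}{pass $S_\Pi$ to the third step\;}
\Else{
 call \textsc{Inner}$(\Pi,i+1)$\;
 \If{some stable matching of $H$ meets the demand $S(a_i)\succ_{a_i}S_\Pi(a_i)$}{
  find a bundle $B(p,q)$ of $\Pi$ in conflict with this demand\;
  call \textsc{Inner}$(\Pi+pq,i)$\;}}
\caption{\textsc{Inner}$(\Pi,i)$}
\end{algorithm}

\paragraph{Third step: matching $R$.}
Let $S$ be a matching passed on by the second step. We attach demands to edges as follows.
\begin{itemize}
\item An edge $(y,y')$ of $G[R]$ carries $T(y)\succ_y y'$ and $T(y')\succ_{y'}y$.
\item An edge $(a,y)$ with $a\in A$, $y\in R$ and $y\succ_a S(a)$ carries $T(y)\succ_y a$.
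\end{itemize}
Let $\Sigma$ be a partition of $A\cup R\cup\{\infty\}$, where $\infty$ is a new symbol. Each pair of distinct parts has a bundle, consisting of the demands on the edges between them. A stable matching $T$ of $G[R]$ \emph{respects} $\Sigma$ if it meets $B_0$ and all these bundles. The partition is \emph{separating} if no part contains two elements of $A\cup\{\infty\}$.

The initial partition $\Sigma_0$ has a singleton for each $a\in A$, a pair for each edge of $T_0$ inside $Z$, and one part containing $\infty$ and all other vertices of~$R$. We call \textsc{Outer}$(\Sigma_0)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$\Sigma$ is not separating}{\Return}
\uIf{some stable matching $T$ of $G[R]$ respects $\Sigma$}{output $S\cup T$\;}
\Else{
 find a conflict, relative to $B_0$, among the bundles of $\Sigma$\;
 for each of its two bundles, call \textsc{Outer} on $\Sigma$ with the corresponding two parts merged\;}
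\caption{\textsc{Outer}$(\Sigma)$}
\end{algorithm}

\section{Proof of correctness}\label{sec:proof}

A \emph{target} for $P$ is a popular matching $M$ whose set $D$ of dangerous vertices lies in $Z$, and whose odd cells have union~$P$. For a target, let $M_1$ be the set of its edges with an end in $P$, and let $M_2=M\setminus M_1$.

\subsection{First step}

\begin{myclaim}\label{cl:first}
Let $M$ be a target for~$P$. Then $P$ is not discarded, and $A=M(D)\setminus D$. The matching $M_1$ is stable in $H$, while $M_2$ is stable in $G[R]$ and meets~$B_0$. The graph $G_M$ contains $T_0$ and all edges of $S_0$ inside~$P$.
\end{myclaim}

\begin{proof}
By (C3), $M_1$ covers exactly $P\cup(M(D)\setminus D)$. If $p\in P$ envies $y$, then $y$ is in the cell of $p$ or in $M(D)\setminus D$. So $M_1(y)=M(y)$, and $y$ does not envy $p$, by (C3). Thus $M_1$ is stable in~$H$. By Theorem~\ref{thm:stable}(i), $S_0$ exists and $A=M(D)\setminus D$.

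Now $R$ is the union of $C$ and the even cells. It spans no blocking edge, and no edge of $G_M$ joins it to~$P$. This proves the statements on $M_2$, so $T_0$ exists. The last statement follows from Theorem~\ref{thm:stable}(ii), applied to $T_0,M_2$ and to $S_0,M_1$.
\end{proof}

\subsection{Second step}

Let $S$ respect a tight partition. It covers exactly $P\cup A$, and none of its edges joins two parts. Each of the $t$ odd parts therefore sends an edge of $S$ to~$A$. Since $|A|=t$,
\begin{equation}\label{eq:one}
\text{exactly one edge of $S$ leaves each odd part, and none leaves an even part.}
\end{equation}

\begin{myclaim}\label{cl:join}
Let the stable matchings $S,S'$ of $H$ respect a tight partition~$\Pi$. Then some stable matching of $H$ respects $\Pi$ and gives each $a\in A$ the better of $S(a)$ and~$S'(a)$.
\end{myclaim}

\begin{proof}
Let $A'=\{a\in A:S'(a)\succ_a S(a)\}$. Take $a\in A'$, and let $K$ be the part containing~$S(a)$. Follow the cycle of $S\mathbin{\triangle}S'$ from $a$ into~$K$. By \eqref{eq:one}, the cycle exits $K$ along the unique edge of $S'$ leaving~$K$. It thus reaches some $a'\in A$ after an even number of edges. By Theorem~\ref{thm:stable}(ii), the vertices of the cycle alternately prefer $S'$ and $S$, so $a'\in A'$.

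Hence every part that $S$ joins to $A'$ is also joined to $A'$ by~$S'$. Both matchings join exactly $|A'|$ parts to $A'$, so they join the same parts. Take the edges of $S'$ meeting these parts and the edges of $S$ meeting the other parts. The result is a matching that gives each $a\in A$ the better partner. It meets the bundles of $\Pi$, because both $S$ and $S'$ do.

In particular, no edge between two parts blocks it. No edge inside a part blocks it, since both ends have their partners from the same stable matching. On an edge $(p,y)$ with $p\in P$ and $y\notin P$, the vertex $y$ is at least as well off as in the stable matching used for~$p$. So this edge does not block either.
\end{proof}

Thus $S_\Pi$ exists. To compute it, we find the best attainable partner of each $a\in A$ by at most $|P|$ applications of Claim~\ref{cl:demand}(a), and then demand all these partners together. Let $\varphi=(1+\sqrt5)/2$.

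\begin{myclaim}\label{cl:inner}
The second step makes $O(\varphi^{|P|})$ calls. If $M$ is a target for $P$, then some matching $S$ passed to the third step has $S(a)\succeq_a M(a)$ for all $a\in A$.
\end{myclaim}

\begin{proof}
The required conflicts exist by Claim~\ref{cl:demand}(b). In the last case of \textsc{Inner}, the new demand can be met alone, and so can the union of the bundles of~$\Pi$. They cannot all be met together, by the choice of~$S_\Pi$. So a conflict consists of the new demand and one bundle of~$\Pi$.

Give a call with a tight partition the measure $t+1-i+2e$, where $e$ is the number of even parts. This is nonnegative, and initially it is~$|P|$. Increasing $i$ lowers it by one. A merge lowers it by two, unless it joins two odd parts, in which case the new call returns at once. The largest number $f(\mu)$ of tight calls in a search tree whose root has measure at most $\mu$ thus satisfies $f(\mu)\le1+f(\mu-1)+f(\mu-2)$. The bound follows.

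Now let $M$ be a target. We follow a branch on which two properties hold:
\begin{enumerate}
\item[(I1)] every part of $\Pi$ lies within a cell;
\item[(I2)] for each $h<i$, some stable matching respecting $\Pi$ gives $a_h$ a partner at least as good as $M(a_h)$.
\end{enumerate}
They hold initially, by Claim~\ref{cl:first}. Each of the $t$ odd cells contains a singleton of $\Pi_0$, and hence exactly one. So every coarsening of $\Pi_0$ satisfying (I1) is tight. Merging preserves (I2), since it only removes demands. If $M_1$ violates $B(p,q)$, then $(p,q)\in G_M$, so $\Pi+pq$ also satisfies (I1).

If no stable matching respects $\Pi$, then $M_1$ violates a bundle of the conflict, and we follow that merge. Otherwise, suppose that $i\le t$. If $S_\Pi(a_i)\succeq_{a_i}M(a_i)$, we increase~$i$. If not, then $M_1$ meets the new demand, so it violates the conflicting bundle, and we follow that merge. The branch ends with $i=t+1$, where (I2) shows that $S_\Pi$ is as required.
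\end{proof}

\subsection{Third step}

\begin{myclaim}\label{cl:outer}
For each $S$, the third step makes $O(2^{|Z\setminus P|/2})$ calls. Every output is popular and covers exactly $P\cup A\cup V(T_0)$. If $M$ is a target for $P$ and $S(a)\succeq_a M(a)$ for all $a\in A$, then there is at least one output.
\end{myclaim}

\begin{proof}
At most $|Z\setminus P|/2$ parts of $\Sigma_0$ are disjoint from $A\cup\{\infty\}$. A merge that keeps the partition separating reduces the number of such parts by one. This bounds the number of calls.

Let $M'=S\cup T$ be output at~$\Sigma$. It covers the stated set by Theorem~\ref{thm:stable}(i). Let $C'$ be the set of vertices in the part of $\infty$, and let $D'=V\setminus(A\cup C')$. All uncovered vertices are in $C'$, and no edge of $T$ joins two parts. So $M'(D')\setminus D'=A$. We show that $D'$ certifies~$M'$.
\begin{enumerate}
\item No $p\in P$ envies a vertex of $R$, since $S$ is stable in $H$ and leaves $R$ uncovered. No vertex of $R$ envies a vertex of $P$, by~$B_0$. No edge of $G_{M'}$ joins vertices of $R$ in different parts. This gives (C1).
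\item By the previous point and the stability of $S$ and $T$, no blocking edge meets $P$ or lies inside~$R$. By the attached demands, a blocking edge between $A$ and $R$ lies within one part. As $\Sigma$ is separating, this gives (C2).
\item Each cell lies in $P$ or in~$R$. A cell in $P$ meets no blocking edge and lies in one part of a tight partition respected by~$S$. By \eqref{eq:one}, at most one matching edge leaves it. A cell in $R$ is left by no matching edge, and it lies in a part of $\Sigma$ with at most one vertex of~$A$. This gives (C3).
\end{enumerate}
So $M'$ is popular by Claim~\ref{cl:cert}(b).

For the last statement, define a separating partition~$\Sigma^*$. The part of $a\in A$ consists of $a$ and the even cells of $M$ that have a blocking edge to~$a$. Everything else is in the part of~$\infty$. By Claim~\ref{cl:first}, each edge of $T_0$ lies in an even cell or in $C$, and the latter holds if it has an end outside~$Z$. The vertices of $R$ missed by $T_0$ are missed by $M_2$, so they lie in $C$ too. Hence $\Sigma_0$ refines~$\Sigma^*$.

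Moreover, $M_2$ respects~$\Sigma^*$. Indeed, edges of $G[R]$ between different parts are not in~$G_M$. If an edge $(a,y)$ between different parts has $y\succ_a S(a)\succeq_a M(a)$, then $M(y)\succ_y a$, since this edge does not block~$M$.

Suppose that $\Sigma$ refines $\Sigma^*$ and that its call finds a conflict. Then $M_2$ violates one of the two bundles, so the corresponding parts lie in one part of~$\Sigma^*$. Merging them gives another refinement of~$\Sigma^*$. All such refinements are separating, so this branch ends with an output.
\end{proof}

\subsection{Correctness and running time}

\begin{theorem}\label{thm:main}
For every instance and every $Z\subseteq V$, the algorithm runs in $O(3.04^{|Z|}(n+m))$ time and outputs only popular matchings. For each popular matching whose dangerous vertices lie in $Z$, it outputs one that covers the same vertices.

In particular, for $U\subseteq V$ and $Z=V\setminus(U\cup N(U))$, a popular matching that leaves exactly $U$ uncovered can be found, or shown not to exist, within this time.
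\end{theorem}

\begin{proof}
All outputs are popular by Claim~\ref{cl:outer}. A popular matching $M$ with its dangerous vertices in $Z$ is a target for some~$P$. Claims~\ref{cl:first}, \ref{cl:inner} and~\ref{cl:outer} then give an output covering $P\cup A\cup V(T_0)=V(M)$. If $M$ leaves $U$ uncovered, then its dangerous vertices avoid $U\cup N(U)$ by (C1). This proves the last statement.

Our partitions have at most $|Z|+1$ parts, so each call applies Claim~\ref{cl:demand}(a) at most $(|Z|+2)^{O(1)}$ times. Up to a constant factor, the total number of calls is at most
\[
\sum_{P\subseteq Z}\varphi^{|P|}\,2^{|Z\setminus P|/2}=(\varphi+\sqrt2)^{|Z|}.
\]
Since $\varphi+\sqrt2<3.033$, the base $3.04$ absorbs the polynomial factor in~$|Z|$.
\end{proof}

\section{Example}\label{sec:ex}

Consider the preference lists
\[
x: v,w,r,u\qquad v: x,w\qquad w: x,v\qquad r: x\qquad u: x .
\]
For $U=\{u\}$ we have $Z=\{r,v,w\}$. Take $P=\{r\}$. The first step finds $S_0=\{(r,x)\}$, $A=\{x\}$ and $T_0=\{(v,w)\}$, and the second step passes on $S=S_0$.

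The third step starts with the parts $\{x\}$, $\{v,w\}$ and $\{u,\infty\}$. The bundle between the first two contains $T(v)\succ_v x$, which cannot be met, so these parts are merged. No demand remains, because $x$ prefers $r$ to~$u$. The output is $\{(r,x),(v,w)\}$. Its odd cell is $\{r\}$ and its even cell is $\{v,w\}$, and both blocking edges end at~$x$.

\section{High-degree graphs}\label{sec:degree}

Let $n$ be odd and let the minimum degree be at least $n-c$. Every matching misses some vertex $u$, and the set $Z_u=V\setminus(N(u)\cup\{u\})$ has fewer than $c$ elements. Applying Theorem~\ref{thm:main} to every $Z_u$ already gives fixed-parameter tractability. We now show that $c$ choices of $u$ suffice.

\subsection{Stable partitions}

This subsection applies to arbitrary instances. A \emph{stable partition} is a permutation $\pi$ of $V$ with the following properties:
\begin{itemize}
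\item $\pi(v)\in N(v)\cup\{v\}$ and $\pi(v)\succeq_v\pi^{-1}(v)$ for every $v$;
\item no edge $(v,w)$ has both $w\succ_v\pi^{-1}(v)$ and $v\succ_w\pi^{-1}(w)$.
\end{itemize}
Tan~\cite{Tan91} proved that a stable partition always exists and can be found in $O(n^2)$ time. He also proved that all stable partitions have the same odd cycles, including fixed points.

Let $U^*$ be the set of fixed points, which is independent in~$G$. Let $Q$ be the set of vertices on the other odd cycles. Splitting each even cycle of $\pi$ into consecutive pairs gives a matching $T$ of $G-Q$ with $T(v)\succeq_v\pi^{-1}(v)$ for all $v\notin Q$. So $T$ is stable in $G-Q$, and every stable matching of $G-Q$ misses exactly~$U^*$.

\begin{myclaim}\label{cl:partition}
Let $M$ be popular with set $D$ of dangerous vertices, and let $W=D\cup M(D)$. Then $Q\subseteq W$, and $M$ leaves exactly $U^*\setminus W$ uncovered. Moreover, $G-Q$ has a stable matching $T^*$ with $T^*(v)\succeq_v M(v)$ for all $v\notin D\cup Q$.
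\end{myclaim}

\begin{proof}
For each covered $v\notin D$, delete the edges that $v$ ranks below~$M(v)$. The edges of $M$ remain. Let $\pi$ be a stable partition of the remaining graph. We first show that no covered vertex $v_0\notin D$ is a fixed point. Suppose otherwise. Call a vertex $v$ \emph{low} if $M(v)\succ_v\pi^{-1}(v)$, so that $v_0$ is low.

Let $v$ be low and $w=M(v)$. The stability of $\pi$ gives $\pi^{-1}(w)\succeq_w v$, so $w$ is not low. Also $\pi(w)\succeq_w v$, and $\pi(w)\ne v$ since $\pi^{-1}(v)\neq w$. So $w$ envies $v'=\pi(w)$. As $\pi^{-1}(v')=w\ne M(v')$, either $v'$ is low or $(w,v')$ blocks~$M$.

Put $v_{i+1}=\pi(M(v_i))$ for as long as this vertex is low. The map $\pi\circ M$ is injective, so the first repeated vertex would be~$v_0$. But $\pi(M(v_i))=v_0$ would force $M(v_i)=v_0$, and $M(v_i)$ is not low. Hence the sequence stops at some $v_\ell$ for which $M(v_\ell)$ is an end of a blocking edge. The $v_i$ are distinct and low, and their partners are not low. Therefore $M(v_\ell),v_\ell,\dots,M(v_0),v_0$ is an alternating path in~$G_M$. So $v_0$ is dangerous, a contradiction.

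It follows that
\begin{equation}\label{eq:dom}
\pi^{-1}(v)\succeq_v M(v)\qquad\text{for all }v\notin D .
\end{equation}
Thus no deleted edge violates stability, and $\pi$ is a stable partition of~$G$. Splitting its even cycles gives~$T^*$.

Now let $y\notin W$, and suppose that $y$ envies $w=\pi(y)$. Then $w\notin D$ by (C1), so $y\succeq_w M(w)$ by~\eqref{eq:dom}. Since $(y,w)\notin M$, this edge blocks $M$, contrary to (C2). Hence
\[
M(y)\succeq_y\pi(y)\succeq_y\pi^{-1}(y)\succeq_y M(y).
\]
So $\pi$ agrees with $M$ outside $W$, which proves the remaining statements.
\end{proof}

This lets us handle everything outside $W$ in the single instance $G-Q$. A \emph{core} is a pair $(F,D)$, where $F$ is a matching with vertex set $W=D\cup F(D)\supseteq Q$, the set $D$ certifies $F$ in $G[W]$, and no vertex of $D$ envies a vertex outside~$W$. A core has two types of demands:
\begin{enumerate}
\item[(D1)] $T(a)\succeq_a F(a)$ for each $a\in W\setminus(D\cup Q)$;
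\item[(D2)] $T(y)\succ_y w$ for each edge $(w,y)$ with $w\in W$ and $y\notin W$ such that $w\in D$ or $y\succ_w F(w)$.
\end{enumerate}

\begin{myclaim}\label{cl:core}
(a) Suppose that a stable matching $T$ of $G-Q$ meets the demands of a core $(F,D)$ on~$W$. Then $F$ and the edges of $T$ disjoint from $W$ form a matching that is certified by $D$ and leaves exactly $U^*\setminus W$ uncovered.

(b) Let $M,D,W,T^*$ be as in Claim~\ref{cl:partition}. Suppose that $Q\subseteq W'\subseteq W$, that $M(W')=W'$, and that no vertex of $D\cap W'$ envies a vertex outside~$W'$. Then the restriction of $(M,D)$ to $W'$ is a core. The matching $T^*$ meets all its demands, except possibly demands (D2) with $y\in W\setminus W'$.
\end{myclaim}

\begin{proof}
(a) Suppose that $(w,y)\in T$ with $w\in W$ and $y\notin W$. Either $w\in D$, or $y\succ_w F(w)$ by (D1). In both cases (D2) is violated. So the vertices outside $W$ keep their partners from $T$, and no edge between two of them blocks. By (D2) and the definition of a core, no edge leaving $W$ blocks, and (C1) holds. Conditions (C2) and (C3) are inherited from~$G[W]$. The uncovered vertices are those outside $W$ missed by~$T$.

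(b) Restricting to $W'$ can only shrink or split cells, and it creates no new blocking edge or leaving matching edge. So we obtain a core. Its demands (D1) hold for $T^*$ by Claim~\ref{cl:partition}. For a demand (D2) with $y\notin W$, conditions (C1) and (C2) give $M(y)\succ_y w$, and we know that $T^*(y)\succeq_y M(y)$.
\end{proof}

\subsection{Running time and kernel}

\begin{theorem}\label{thm:degree}
If $n$ is odd and the minimum degree is at least $n-c$, then in $O(3.04^cn^2)$ time we can find a maximum size popular matching or conclude that no popular matching exists.
\end{theorem}

\begin{proof}
Compute~$U^*$. It is independent, so $|U^*|\le c$. By Claim~\ref{cl:partition}, every popular matching misses some $u\in U^*$, and then its dangerous vertices lie in~$Z_u$. Apply Theorem~\ref{thm:main} to $Z_u$ for each $u\in U^*$, and keep the largest output. The extra factor $c$ is absorbed as in the proof of that theorem.
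\end{proof}

\begin{theorem}\label{thm:kernel}
Let $n$ be odd and let the minimum degree be at least $n-c$. In polynomial time we can construct an instance of odd order and size $c^{O(1)}$ that has a popular matching if and only if $G$ has one.
\end{theorem}

\begin{proof}
Let $X$ consist of the vertices of $\bigcup_{u\in U^*}Z_u$ and the first $2c$ entries on each of their lists. Then $|X|=O(c^3)$. A popular matching has $D\subseteq Z_u$ for some $u\in U^*$, so $|W|<2c$. A vertex of $D$ envies only vertices of $W$, so its partner is among its first $2c$ entries. Hence $Q\subseteq W\subseteq X$. If $Q\not\subseteq X$, we output a triangle with cyclic preferences, which has no popular matching.

Otherwise we apply Claim~\ref{cl:core}, with $W'=W$ in part~(b). It shows that $G$ has a popular matching if and only if the demands of some core inside $X$ can be met by a stable matching of $G-Q$. These demands form a union of bundles from the following list:
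\begin{itemize}
\item the single demands $T(v)\succ_v w$ and $T(v)\succeq_v w$, for adjacent $v\in X\setminus Q$ and $w\in X$;
\item the bundle $\{T(y)\succ_y w: y\in N(w)\setminus X\}$, for $w\in X$;
\item the bundle $\{T(y)\succ_y w: y\in N(w)\setminus X,\ y\succ_w w'\}$, for adjacent $w,w'\in X$.
\end{itemize}
For every two of these $O(c^6)$ bundles, equal or not, record whether they can be met together. Record also $Q$, the instance $G[X]$, and for adjacent $w,w'\in X$ whether $w$ prefers some vertex outside $X$ to~$w'$.

This record has size $c^{O(1)}$. From it alone we can check in polynomial time that a given pair is a core, and identify its bundles. By Claim~\ref{cl:demand}(b), we can also decide whether they can all be met. So the existence of a popular matching in $G$ is an NP property of the record. Since the popular roommates problem is NP-complete, the record can be transformed into an equivalent instance of size~$c^{O(1)}$. An isolated vertex makes its order odd, if necessary.
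\end{proof}

\subsection{Lower bound}

Under the ETH, 3-SAT with $s$ clauses cannot be solved in $2^{o(s)}$ time~\cite{IPZ01}. The reduction of Gupta et al.~\cite{GMSZ21} turns such a formula into a popular roommates instance with $O(s)$ vertices: it starts from the classical vertex cover instance of the formula, and creates a constant number of vertices for each vertex and edge. Thus, under the ETH, instances with $h$ vertices cannot be decided in $2^{o(h)}$ time.

\begin{theorem}\label{thm:lower}
Assume the ETH, and consider the existence problem for odd $n$ and minimum degree at least $n-c$. It has no $2^{o(c)}n^{O(1)}$ algorithm. If $c=c(n)$ is a polynomial-time computable function with $c(n)/\log n\to\infty$, then it has no polynomial-time algorithm.
\end{theorem}

\begin{proof}
Let $G_0$ be an instance with $h$ vertices. We may assume that $h$ is odd. For an odd $n\ge5h$, put $\ell=(n-h)/2\geq 2h$. Add vertices $p_1,\dots,p_\ell,q_1,\dots,q_\ell$, each adjacent to all other vertices. The old vertices append them to their lists in this order. The vertices $p_i$ and $q_i$ rank each other first, and the rest arbitrarily. The resulting graph $G$ has minimum degree at least $n-h$.

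Extend a popular matching of $G_0$ by all edges $(p_i,q_i)$. The new vertices envy nobody, and no covered vertex envies them. So a certificate in $G_0$ remains a certificate in~$G$.

Conversely, let $M$ be popular in~$G$. Its dangerous vertices are non-neighbors of an uncovered vertex, so they are old, and $|W|<2h$. If $(p_i,q_i)\notin M$, then this edge blocks $M$, and $M(q_i)$ is dangerous. This old vertex envies $p_1,\dots,p_\ell$. By (C1) they all lie in $W$, which is impossible. Hence $M$ contains all edges $(p_i,q_i)$, and the rest of $M$ is popular in~$G_0$.

The two instances are therefore equivalent. Taking $n=5h$ and $c=h$ proves the first statement. For the second, take the least odd $n\ge5h$ with $c(n)\ge h$. Then $n=2^{o(h)}$, so a polynomial-time algorithm for $G$ would decide $G_0$ in $2^{o(h)}$ time.
\end{proof}

\section{Few dangerous vertices}\label{sec:k}

We now drop the assumptions on degree and parity. No small set containing the dangerous vertices is given, so we grow a core piece by piece.

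\begin{myclaim}\label{cl:units}
In polynomial time, $V$ can be partitioned into \emph{units} with the following property. For every popular matching $M$ with set $D$ of dangerous vertices, each unit $L$ satisfies $M(L)=L$, and $W=D\cup M(D)$ is a union of units.

For each unit $L$, in $2^{O(|L|)}n^{O(1)}$ time we can list $2^{O(|L|)}$ pairs, each consisting of a perfect matching of $G[L]$ and a subset of~$L$. The list contains the restriction of $(M,D)$ to $L$ whenever $L\subseteq W$.
\end{myclaim}

\begin{proof}
For points $x,x'$ of the matching polytope, put $x_{vv}=1-\sum_{w\in N(v)}x_{vw}$, and similarly for~$x'$. We extend $\Delta$ by
\[
\Delta(x,x')=\sum_{v\in V}\ \sum_{w\succ_v w'}(x_{vw}x'_{vw'}-x_{vw'}x'_{vw}).
\]
This is affine in each argument. Let $\mathcal P$ be the polytope of those $x$ with $\Delta(x,x')\ge0$ for all~$x'$. Its points are the popular mixed matchings of~\cite{KMN11}. Separation over the matching polytope is polynomial, and the additional constraints can be separated by a weighted matching computation. So we can optimize over $\mathcal P$ in polynomial time~\cite{GLS88}. Let $\Gamma$ be the set of edges that are positive at some point of $\mathcal P$, and let the units be the components of $(V,\Gamma)$.

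A popular matching $M$ lies in $\mathcal P$, so $M\subseteq\Gamma$. Write any $x\in\mathcal P$ as a convex combination of matchings $M'$ with positive coefficients. The values $\Delta(M',M)$ are nonpositive and have nonnegative average, so they are all zero. By Claim~\ref{cl:cert}(b), no such $M'$ has an edge leaving~$W$. Thus no edge of $\Gamma$ leaves~$W$.

To build the list, try all partitions of $L$ into three sets $L_1,L_2,L_3$. Keep only the edges between $L_1$ and $L_2$ and the edges inside~$L_3$. List each perfect stable matching of this graph together with the set $L_2\cup L_3$. If $L\subseteq W$, take $L_1=L\setminus D$ and $L_2=M(L_1)$. By (C2) and (C3), no kept edge blocks $M$, so its restriction is listed.

A perfect stable matching on $s$ vertices lifts injectively to a stable matching of the bipartite double cover, with missing entries appended to the lists. This marriage instance has $2^{O(s)}$ stable matchings~\cite{KGW18}, and they can be enumerated in polynomial time each~\cite{Gus87}. The bounds follow.
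\end{proof}

\begin{theorem}\label{thm:k}
In any instance, a popular matching with at most $k$ dangerous vertices can be found, or shown not to exist, in $2^{O(k)}n^{O(1)}$ time. The same holds if the set $U$ of uncovered vertices is prescribed, where $U$ may be empty.
\end{theorem}

\begin{proof}
First let $U$ be prescribed. By Claim~\ref{cl:partition} we may assume that $U\subseteq U^*$. Put $Y=Q\cup(U^*\setminus U)$. A state of the search is a pair $(F,D')$, where $W'=V(F)$ is a union of units and $D'\subseteq W'$. We start with $F=D'=\emptyset$. A state is abandoned if $|D'|>k$ or $W'\cap U\ne\emptyset$. Otherwise we choose at most two \emph{candidates} outside~$W'$.
\begin{enumerate}
\item If some vertex outside $W'$ lies in $Y$ or is envied by a vertex of $D'$, then one such vertex is the only candidate.
\item Otherwise, abandon the state if it is not a core. If it is a core whose demands can be met in $G-Q$, output the matching of Claim~\ref{cl:core}(a).
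\item In the remaining case, find a conflict of two single demands. The candidates are the vertices $y$ of those among them that have type (D2).
\end{enumerate}
For each candidate whose unit $L$ satisfies $|W'|+|L|\le2k$, extend the state by each pair listed for $L$ in Claim~\ref{cl:units}, and recurse.

An output is certified by~$D'$. By Claim~\ref{cl:cert}(b), it is popular and has at most $k$ dangerous vertices. It leaves exactly $U^*\setminus W'=U$ uncovered.

Now let $M$ be a solution, with sets $D$ and~$W$. Then $|W|\le2k$, and $Y\subseteq W$ by Claim~\ref{cl:partition}. Consider a state that is the restriction of $(M,D)$ to some $W'\subseteq W$. In case~1, the candidate lies in $W$, since $Y\subseteq W$ and (C1) holds. Otherwise the state is a core, by Claim~\ref{cl:core}(b). In case~3, the matching $T^*$ violates one of the two demands, so the same claim gives a candidate in $W\setminus W'$. The unit of such a candidate lies in $W$, and one child is again a restriction of $(M,D)$. This branch ends with an output.

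Choose a constant $\beta\ge1$ such that each unit $L$ has at most $\beta^{|L|}$ listed pairs. By induction on $r=2k-|W'|$, the search tree of a state has at most $(3\beta)^r$ nodes. This gives the running time.

If $U$ is not prescribed, use $Y=Q$ and omit the test on $W'\cap U$.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

For graphs of odd order, the popular roommates problem stays polynomial down to minimum degree $n-O(\log n)$, and Theorem~\ref{thm:lower} shows that under the ETH this is the right order of magnitude. We do not expect the base $3.04$ to be optimal. Can the problem be solved in $2^cn^{O(1)}$ time?

Our kernel passes through a generic NP-completeness reduction, so its degree is large. It would be interesting to find reduction rules that work directly on the preference lists. Finally, Theorem~\ref{thm:k} uses linear programming to compute the units. A combinatorial substitute might lead to a running time of $2^{O(k)}(n+m)$.

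\end{document}
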